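# Transferring arbitrary learning algorithms to complementary labels with constant sample overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementary label names a class to which an input does not belong. We ask how many such labels are needed to match an arbitrary algorithm trained on $m$ ordinary labels. For $n$ classes and one uniformly drawn complementary label per input, $O(\delta^{-2}mn\log n)$ examples suffice: under every data distribution, the expected misclassification error is at most $1+\delta$ times that of the given algorithm, plus $4\cdot2^{-m}$. The overhead does not depend on the error level, and its order is optimal for $n\ge3$, small $\delta$ and $m\ge\delta^{-2}$. The result extends to unknown instance-dependent annotators who never exclude the true class and exclude each wrong class with probability in $[a,b]$, where $a>0$ is known. The error bound then gains a factor $b/a$. Among known finite label channels, a constant-factor guarantee with constant overhead is possible exactly for those that can rule out every wrong class. The results are statistical, and the conversion takes exponential time.

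*Keywords:* complementary-label learning, partial label learning, black-box reduction, comparison theorem, sample complexity.

## §1 Introduction

Ruling out a class is often much easier than naming the right one. Complementary-label learning (CLL), proposed by Ishida et al. (2017) [6], trains a classifier from such exclusions alone. Its usefulness depends on how much an exclusion is worth in comparison with an ordinary label.

Let $X$ be the input space and $[n]=\{1,\dots,n\}$ the set of classes, with $n\ge2$. Ordinary examples $(x,y)$ follow a distribution $\rho$ on $Z=X\times[n]$, and a classifier $h$ has misclassification error $R(h)=\Pr\{h(x)\ne y\}$. In CLL one observes $(x,\tilde y)$ with $\tilde y\in\{0,1\}^n$, where $\tilde y^{(k)}=0$ means that class $k$ is excluded.

Several generation mechanisms have been studied. In [6] one wrong class is excluded uniformly at random. Yu et al. (2018) [19] allowed a biased transition matrix, and Feng et al. (2020) [4] allowed several exclusions (MCLL). In partial label learning, Liu and Dietterich (2014) [12] let the mechanism be unknown and depend on the input, provided that each wrong class is excluded with probability bounded away from zero.

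Most guarantees concern a particular method. Ishida et al. (2019) [7] and van Rooyen and Williamson (2015) [18] minimized corrected losses, and Lin and Lin (2022) [10] decoded estimates of the complementary-label probabilities. Nie et al. (2024) [14] gave conditions under which $\mathbb E(\tilde y|x)$ determines the Bayes classifier, and analyzed kernel ridge regression. They argued that any method for ordinary labels can therefore be used for MCLL.

Having the same Bayes classifier does not show that a method keeps its error. The method may rely on a margin, on exact algebraic relations between labels, or on a prior, and these need not survive the change of labels. The reduction of Hopkins et al. (2024) [5] does handle arbitrary methods, but its sample overhead grows as the target error decreases.

In this paper we prove that a constant overhead suffices. Suppose that the true class is never excluded and that each wrong class is excluded with a probability in $[a,b]$, which may depend on the example. From any learner $A$ using $m$ ordinary examples, and the value of $a$, we construct a learner $B$ using $O(m\log n/(a\delta^2))$ complementary-label examples such that, for every $\rho$,

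$$\mathbb E R(B)\le\frac ba\Big[(1+\delta)\,\mathbb E R(A)+4\cdot2^{-m}\Big].$$

This is Theorem 3, which also allows annotation mistakes at an additive cost. No hypothesis class, smoothness or low-noise condition is assumed. Theorem 4 shows that the sample size is optimal for a single uniform complementary label, and that the factor $b/a$ is optimal under our assumption up to a factor $1-1/n$. Theorem 5 determines all known finite label channels for which such a conversion exists.

## §2 Simulation of one ordinary label

Let $\tilde\rho$ be the distribution of $(x,\tilde y)$, with the same marginal on $X$ as $\rho$. As in [14], write $f_\rho^{(k)}(x)=\Pr\{y=k|x\}$ and $\tilde f_\rho(x)=\mathbb E(\tilde y|x)$. A learner maps an independent sample, and possibly a random seed, to a classifier. All maps are assumed measurable, and logarithms are natural.

**Assumption 1.** *There are $0<a\le b\le1$ and $\mu\ge0$ such that, for all $x$ and $k$,*

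$$a\big(1-f_\rho^{(k)}(x)\big)\le1-\tilde f_\rho^{(k)}(x)\le b\big(1-f_\rho^{(k)}(x)\big)+\mu .$$

**Example 1.** *If the true class is never excluded and each wrong class is excluded with conditional probability in $[a,b]$ given $(x,y)$, the assumption holds with $\mu=0$. In particular, $s$ uniformly drawn complementary labels give $a=b=s/(n-1)$.*

*If $y$ is a function of $x$, the two assumptions of [14] on the annotator, with comparison constant $\alpha$, give $a=1/\alpha$ and $b=1$. Here $\mu$ bounds the probability of excluding the true class.*

We say that $(x,\tilde y)$ *refutes* $h$ if $\tilde y^{(h(x))}=0$, and denote the probability of this event by $\tilde R(h)$. Assumption 1 gives

$$aR(h)\le\tilde R(h)\le bR(h)+\mu. \tag{1}$$

A *block* consists of $L=\lceil1/a\rceil$ examples, and refutes $h$ if one of its examples does. This has probability $\psi(h)=1-(1-\tilde R(h))^L$. Since $1\le aL\le2$, we have $1-\psi\le e^{-R}\le1/(1+R)$ and $\psi\le L\tilde R$. Hence

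$$\psi\ge\frac R{1+R}\ge\frac R2,\qquad a\psi\le2\tilde R. \tag{2}$$

A *committee* $Q$ is a finite list of classifiers with nonnegative weights and total weight $|Q|>0$. It is *normalized* if $|Q|=1$. Write $Q[\varphi]=\sum_hQ(h)\varphi(h)$. For a bounded function $\Phi$ on classifiers, define

$$F_\Phi(Q)=-\log Q[e^{-\Phi}].$$

This quantity is small when $Q$ gives appreciable weight to classifiers with small $\Phi$. It is nonincreasing and convex in $Q$, nondecreasing and concave in $\Phi$, and satisfies $F_\Phi(tQ)=F_\Phi(Q)-\log t$.

Suppose we have a normalized committee $Q$, and for each $z\in Z$ a normalized committee $Q_z$ that we would use after seeing the ordinary example $z$. We shall imitate the arrival of such an example with a small probability $q$. Set

$$p=\frac1{8(9+\log n)},\qquad q=ap,$$

and fix a function $\zeta$ from classifiers to $[2^{-m},1/2]$, to be chosen in §3.

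**Definition 1 (Update).** *Draw a classifier $g$ from $Q$. Independently choose one of the following moves, and perform it with fresh examples from $\tilde\rho$.*

1. *Test, with probability $1-p-q$. Take one example and put $u(h)=I_{\{\text{it refutes }h\}}+a\zeta(h)$. Set $Q'(h)=(1-u(h)/4)Q(h)$.*

2. *Correction, with probability $p$. Take one example $(x,\tilde y)$. If it refutes $g$, set $Q'=Q+\frac1n\sum_{k=1}^nQ_{(x,k)}$. Otherwise set $Q'=Q$.*

3. *Self-labeling, with probability $q$. Take two inputs $x,x'$ and a separate block. Put $w(h)=1$ if the block refutes $g$, or if $h$ differs from $g$ at $x$ or $x'$. Otherwise put $w(h)=\zeta(h)$. Set*
$$Q'=\tfrac12Q_{(x,g(x))}+\tfrac12Q_{(x',g(x'))}+wQ .$$

*The result is $Q^+=Q'/|Q'|$.*

Correction supplies the examples on which $g$ is wrong, and self-labeling supplies those on which it is right. Both have a cost controlled by the committee's own refutation rate, and the test earns this cost back. Using two inputs is important. One wrong self-label then costs only $\log2$, and the small weight $\zeta$ is needed only when both are wrong.

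Define the following functions on classifiers:

$$\ell=\tilde R+a\zeta,\qquad\Xi=R^2\log(1/\zeta),\qquad D=\ell/2+2q\,\Xi .$$

**Theorem 1.** *Under Assumption 1, for every bounded $\Phi$,*

$$\mathbb E F_\Phi(Q^+)\le(1-q)F_{\Phi+D}(Q)+q\int_ZF_\Phi(Q_z)\,d\rho(z).$$

*Proof.* Condition on $g$. Write $r=R(g)$, $G=\{(x,y):g(x)=y\}$ and $F_z=F_\Phi(Q_z)$. We bound the expectation of $F_\Phi(Q^+)=F_\Phi(Q')+\log|Q'|$ for each move.

*Test.* Since $0\le u\le2$, we have $1-u/4\ge e^{-u/2}$. Also $\log|Q'|\le-Q[u]/4$ and $\mathbb Eu=\ell$. By concavity in $\Phi$, the expectation is at most

$$F_{\Phi+\ell/2}(Q)-\tfrac14Q[\ell]. \tag{3}$$

*Correction.* Let $\pi(x)=1-\tilde f_\rho^{(g(x))}(x)$ be the probability of refuting $g$ at $x$. For $k\ne g(x)$, put $\theta_k(x)=af_\rho^{(k)}(x)/\pi(x)$, with $0/0=0$. Assumption 1 gives $\sum_{k\ne g(x)}\theta_k\le1$. When $g$ is refuted, $Q'$ dominates $Q$ and every $Q_{(x,k)}/n$, so

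$$F_\Phi(Q')\le\Big(1-\sum_{k\ne g(x)}\theta_k\Big)F_\Phi(Q)+\sum_{k\ne g(x)}\theta_k\big(F_{(x,k)}+\log n\big),$$

and $\log|Q'|=\log2$. Otherwise $Q^+=Q$. We integrate, using $\pi\theta_k=af_\rho^{(k)}$ and $ar\le\tilde R(g)$. The expectation is at most

$$(1-ar)F_\Phi(Q)+a\int_{G^c}F_z\,d\rho+\tilde R(g)\log(2n). \tag{4}$$

*Self-labeling.* For the analysis, attach labels $y,y'$ to $x,x'$ so that $z=(x,y)$ and $z'=(x',y')$ are independent draws from $\rho$, independent of the block. By (2), the block refutes $g$ with probability at least $r/(1+r)$. Using an auxiliary coin, choose a subevent $H$ of this event with probability exactly $r/(1+r)$, independent of $(z,z')$. Put

$$\xi(h)=I_{\{h(x)\ne y,\ h(x')\ne y'\}}\log(1/\zeta(h)),\qquad\text{so that }\ \mathbb E\xi=\Xi .$$

There are three cases.

- If $H$ fails and both $z,z'$ lie in $G$, convexity gives $F_\Phi(Q')\le(F_z+F_{z'})/2$.
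- If $H$ fails and exactly one of them, say $z$, lies in $G$, then $F_\Phi(Q')\le F_z+\log2$.
- Otherwise $w\ge e^{-\xi}$, and hence $F_\Phi(Q')\le F_{\Phi+\xi}(Q)$. Indeed, $w=1$ on $H$. If $g$ is wrong at both inputs, every $h$ that is right at one of them differs from $g$ there, and so has $w(h)=1$.

The first two cases together contribute at most

$$\frac{(1-r)+2r}{1+r}\int_GF_z\,d\rho+2r\log2=\int_GF_z\,d\rho+2r\log2 .$$

The third case has probability $(r+r^2)/(1+r)=r$, and the conditional mean of $\xi$ in that case is at most $\Xi/r$. Finally, $\log|Q'|\le Q[w]$. The expectation for this move is therefore at most

$$rF_{\Phi+\Xi/r}(Q)+\int_GF_z\,d\rho+2r\log2+\mathbb E\,Q[w], \tag{5}$$

where the first term is omitted if $r=0$.

Now add (3), (4) and (5) with weights $1-p-q$, $p$ and $q=ap$. The integrals add up to $q\int_ZF_z\,d\rho$. The three terms of the form $F(Q)$ have total weight

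$$(1-p-q)+p(1-ar)+qr=1-q .$$

By concavity and monotonicity in $\Phi$, and since $q\le1/2$, their sum is at most $(1-q)F_{\Phi+D}(Q)$.

It remains to average the other terms over $g\sim Q$. We have

$$\mathbb E[w(h)|g]\le\psi(g)+2R(g)+2R(h)+\zeta(h).$$

Since $1-p-q\ge1/2$, the average is at most

$$-\tfrac18Q[\ell]+p\log(2n)\,Q[\tilde R]+ap\,Q\big[(4+2\log2)R+\psi+\zeta\big].$$

By (1) and (2), this is at most $\big(-\frac18+p(9+\log n)\big)Q[\ell]=0$. □

## §3 Comparison Theorem

The right-hand side of Theorem 1 contains no charge for the error of $g$. We can therefore repeat the update even while the committees are very inaccurate.

Let $A$ be a learner using $m$ ordinary examples. Draw its random seed once and keep it fixed. Extend $A$ to finite sequences $\sigma$ in $Z$: it uses the first $m$ entries if there are that many, and otherwise returns a constant classifier.

First we choose $\zeta$. Reserve $m$ blocks. Let $\tau(h)$ be the index of the first one that refutes $h$, or $m$ if none does, and put $\zeta(h)=2^{-\tau(h)}$.

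Next let $J=\lceil4m/q\rceil$. For every sequence $\sigma$, let $Q_0^\sigma$ give weight one to $A(\sigma)$. For $j=1,\dots,J$, let $Q_j^\sigma$ be the result of the update with

$$Q=Q_{j-1}^\sigma,\qquad Q_z=Q_{j-1}^{\sigma z},$$

where $\sigma z$ is $\sigma$ followed by $z$. In round $j$, all sequences $\sigma$ share the same move, the same fresh examples, and the same uniform variable for drawing $g$. Thus a round consumes one example, or $L+2$ examples if its move is self-labeling. The output is $Q^*=Q_J^\emptyset$, which is obtained from finitely many calls to $A$.

For the analysis, let $S_j$ be a sequence of independent examples from $\rho$, whose length is an independent binomial variable with parameters $(j,q)$. Write $h_A=A(S_J)$. Markov's inequality gives

$$\Pr\{|S_J|<m\}\le2^m(1-q/2)^J\le2^me^{-2m}\le2^{-m},$$

and so

$$\mathbb ER(h_A)\le\mathbb ER(A)+2^{-m}. \tag{6}$$

**Theorem 2 (Comparison).** *Under Assumption 1, for every fixed bounded $\Phi$,*

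$$\mathbb EF_\Phi(Q^*)\le\mathbb E\Phi(h_A)+J\big(2\,\mathbb E\tilde R(h_A)+a2^{-m}\big).$$

*Proof.* Condition on the seed and the reserved blocks, so that $\zeta$ and $D$ are fixed bounded functions. We claim that, for every bounded $\Phi$, every $\sigma$ and every $j$,

$$\mathbb EF_\Phi(Q_j^\sigma)\le\mathbb E\,(\Phi+jD)\big(A(\sigma S_j)\big). \tag{7}$$

For $j=0$ this is an equality. For the induction step, note that the whole family $(Q_{j-1}^\sigma)_\sigma$ is determined by the first $j-1$ rounds. Theorem 1 therefore applies conditionally on those rounds. Since $D\ge0$, it gives

$$\mathbb EF_\Phi(Q_j^\sigma)\le(1-q)\,\mathbb EF_{\Phi+D}(Q_{j-1}^\sigma)+q\int_Z\mathbb EF_{\Phi+D}(Q_{j-1}^{\sigma z})\,d\rho(z).$$

Apply the induction hypothesis to $\Phi+D$. A sequence that equals $S_{j-1}$ with probability $1-q$, and $zS_{j-1}$ with $z\sim\rho$ otherwise, has the law of $S_j$. This proves (7).

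Now average over the reserved blocks. For fixed $h$, the variable $\tau(h)$ is geometric with parameter $\psi(h)$, truncated at $m$. Hence

$$\mathbb E\zeta(h)\le\psi(h)+2^{-m},\qquad\mathbb E\log\frac1{\zeta(h)}\le\frac{\log2}{\psi(h)} .$$

By (2), $\mathbb E\,\Xi(h)\le2R(h)\log2$. This also holds when $\psi(h)=0$, because then $R(h)=0$. Using (1) and (2) again,

$$\mathbb ED(h)\le\big(\tfrac32+4p\log2\big)\tilde R(h)+\tfrac a2\,2^{-m}\le2\tilde R(h)+a2^{-m}.$$

Since $h_A$ is independent of the reserved blocks, the result follows from (7) with $j=J$ and $\sigma=\emptyset$. □

## §4 Error analysis

We select a classifier from $Q^*$ by exponential weighting, as in Littlestone and Warmuth (1994) [11]. Let $Q$ be a normalized committee, and let $l_t(h)$ be a loss computed from the $t$-th of $N$ fresh examples. Let $Q^{(t)}$ be the normalization of $Q(h)\exp(-\eta\sum_{i<t}l_i(h))$. Choose $t$ uniformly from $[N]$ and draw $\hat h$ from $Q^{(t)}$. The following estimate is standard.

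**Lemma 1.** *Let $\xi_t(h)=l_t(h)-c_t$, where the variables $c_t$ do not depend on $h$, need not be observed, and the pairs $(l_t,c_t)$ are i.i.d. Put $\mathcal L(h)=\mathbb E\xi_t(h)$. If $|\xi_t(h)|\le1$ and $\mathbb E\xi_t(h)^2\le V\mathcal L(h)$ for all $h$, then for $0<\eta\le1$,*

$$\eta N(1-\eta V)\,\mathbb E\mathcal L(\hat h)\le F_{\eta N\mathcal L}(Q).$$

*Proof.* Replacing $l_t$ by $\xi_t$ does not change the normalized weights. We use $-\log v\ge1-v$ for $v>0$, and $e^{-v}\le1-v+v^2$ for $|v|\le1$. Telescoping gives

$$F_{\eta\sum_t\xi_t}(Q)=-\sum_{t=1}^N\log Q^{(t)}[e^{-\eta\xi_t}]\ge\sum_{t=1}^NQ^{(t)}\big[\eta\xi_t-\eta^2\xi_t^2\big].$$

Take expectations. On the left use concavity in $\Phi$, and on the right use the independence of $Q^{(t)}$ and $\xi_t$. □

Applying Lemma 1 to $Q^*$, and Theorem 2 to $\Phi=\eta N\mathcal L$, we obtain

$$(1-\eta V)\,\mathbb E\mathcal L(\hat h)\le\mathbb E\mathcal L(h_A)+\frac J{\eta N}\big(2\,\mathbb E\tilde R(h_A)+a2^{-m}\big). \tag{8}$$

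We can now prove the main result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $A$ be any learner using $m$ ordinary examples, and let $a,\delta\in(0,1]$. There is a learner $B$, depending only on $A,m,n,a,\delta$, that uses at most*

$$\frac{Cm\log n}{a\delta^2}$$

*complementary-label examples and satisfies*

$$\mathbb ER(B)\le(1+\delta)\frac{b\,\mathbb ER(A)+\mu}a+\frac{4b}a\,2^{-m}$$

*for every pair $(\rho,\tilde\rho)$ obeying Assumption 1 with constants $a,b,\mu$.*

*Proof.* Let $l_t(h)$ be the indicator that the $t$-th example refutes $h$, and let $c_t=0$. Then $\mathcal L=\tilde R$ and $V=1$. Take $\eta=\delta/3$ and $N=\lceil18J/\delta^2\rceil$, so that $J/(\eta N)\le\delta/6$. Since $(1+\delta/3)/(1-\delta/3)\le1+\delta$, inequality (8) gives

$$\mathbb E\tilde R(\hat h)\le(1+\delta)\,\mathbb E\tilde R(h_A)+a2^{-m}.$$

By (1) and (6),

$$\mathbb ER(\hat h)\le(1+\delta)\frac{b\,\mathbb ER(A)+\mu}a+\frac{3b}a\,2^{-m}.$$

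The number of self-labeling rounds is binomial with mean $qJ\le5m$. It exceeds $10m$ with probability at most $2^{-10m}(1+q)^J\le2^{-10m}e^{5m}\le2^{-m}$. In that event $B$ returns a constant classifier, and otherwise it returns $\hat h$. This adds at most $2^{-m}$ to the error.

The number of examples used is at most $mL+J+10m(L+2)+N$. Since $L\le2/a$ and $J\le40m(9+\log n)/a$, this has the stated order. □

We next show that the dependence on the parameters is necessary. We use the following form of Fano's inequality. Suppose that $\theta$ is uniform on $\nu\ge2$ values, and can be guessed with probability at least $3/4$ from an observation with law $P_\theta$. Then, for any law $P_0$,

$$\max_\theta\mathrm{KL}(P_\theta\|P_0)\ge\log\nu-H(1/4)-\tfrac14\log(\nu-1)\ge\tfrac16\log\nu, \tag{9}$$

where $H$ is the binary entropy.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following statements hold. In (i) and (ii), $M$ is the number of examples used by $B$.*

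*(i) Consider one uniform complementary label, with $n\ge3$, $0<\delta\le1/40$ and $m\ge\delta^{-2}$. There are a finite $X$ and a learner $A$ such that any $B$ with $\mathbb ER(B)\le(1+\delta)\mathbb ER(A)+4\cdot2^{-m}$ for all $\rho$ has*
$$M\ge c\,\delta^{-2}mn\log n .$$

*(ii) Consider $s\le n/2$ uniform complementary labels, with $K\ge1$ and $m\ge\max\{5,\log(8K)\}$. There are a finite $X$ and a learner $A$ such that any $B$ with $\mathbb ER(B)\le K\,\mathbb ER(A)+4\cdot2^{-m}$ for all $\rho$ with deterministic labels has*
$$M\ge\frac{c\,mn\log n}{s\log(8K)} .$$

*(iii) Let $0<a\le b\le1$ and $a/b<1-1/n$. There are $n$ problems obeying Assumption 1 with $\mu=0$ on which one ordinary-label method has error tending to $a/b$. Every complementary-label learner, with any sample size, has error at least $1-1/n$ on one of them.*

*Proof.* (i) Put $\Delta=20\delta\le1/2$, $t=\Delta^2$ and $d=\lfloor mt/4\rfloor\ge mt/8$. Take inputs $x_j$ of mass $(1-t)/d$ and $x_j'$ of mass $t/d$, for $j\in[d]$. For $\theta\in[n-1]^d$, define the labels as follows.

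- At $x_j$, the label is $\theta_j$ with probability $t$, and is $n$ otherwise.
- At $x_j'$, the label is $\theta_j$ with probability $\Delta$, and is uniform on $[n]$ otherwise.

The Bayes error $R^*$ is at most $2t$. Let $A$ predict $n$ at $x_j$. At $x_j'$ it predicts the label other than $n$ seen at $x_j$, if there is one. Then

$$\mathbb ER(A)-R^*\le t\Delta\,e^{-mt(1-t)/d}\le t\Delta e^{-3}\le t\Delta/20 .$$

Since $m\ge\delta^{-2}$, we also have $4\cdot2^{-m}\le4\delta^3\le t\Delta/20$. The guarantee for $B$ therefore implies

$$\mathbb ER(B)-R^*\le2\delta t+t\Delta/10+t\Delta/20=t\Delta/4 .$$

Each prediction $B(x_j')\ne\theta_j$ adds $t\Delta/d$ to the excess error. Average over uniform $\theta$. For some $j$ and some fixed values of the other coordinates, $B$ guesses $\theta_j$ with probability at least $3/4$.

At input $x$, the complementary label equals $k$ with probability $(1-f_\rho^{(k)}(x))/(n-1)$. Changing $\theta_j$ changes two of these probabilities at each of $x_j$ and $x_j'$. At $x_j$ they change by $t/(n-1)$ and are at least $3/(4(n-1))$. At $x_j'$ they change by $\Delta/(n-1)$ and are at least $1/(3(n-1))$. Bounding KL by the $\chi^2$-divergence in (9) gives

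$$\frac{\log(n-1)}6\le M\Big(\frac1d\cdot\frac{3t^2}{n-1}+\frac td\cdot\frac{6\Delta^2}{n-1}\Big)=\frac{9Mt^2}{d(n-1)} .$$

The claim follows from $d\ge mt/8$ and $t=400\delta^2$.

(ii) Take $d=\lfloor m/\log(8K)\rfloor$ equally likely inputs with deterministic labels $\theta\in[n]^d$. Memorizing the sample has expected error at most $e^{-m/d}\le1/(8K)$, so $\mathbb ER(B)\le1/4$. As above, $B$ guesses some $\theta_j$ with probability at least $3/4$ when the other coordinates are fixed. Let $P_0$ exclude a uniform $s$-subset of $[n]$ at the $j$-th input. Then (9) gives

$$\frac{\log n}6\le\frac Md\log\frac n{n-s}\le\frac{2Ms}{dn}.$$

(iii) Take a single input. In problem $\theta\in[n]$, class $\theta$ has probability $1-a/b>1/n$, and the other classes share the rest equally. In every problem, let $\tilde\rho$ exclude each class independently with probability $a$. Since $1-f_\rho^{(k)}\in[a/b,1]$ for all $k$, Assumption 1 holds with $\mu=0$. Predicting the most frequent ordinary label has error tending to $a/b$. The complementary labels do not depend on $\theta$, so any learner using them has error $1-1/n$ on average over $\theta$. □

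Finally, we ask which other kinds of weak supervision admit such a conversion. A *label channel* is a known stochastic matrix $W$ with $n$ rows and finitely many columns. The learner observes $(x,o)$, where $\Pr\{o|x,y=j\}=W_{jo}$.

**Definition 2.** *The channel $W$ is complementary if, for all $j\ne k$, some output $o$ has $W_{jo}>0$ and $W_{ko}=0$.*

*A number $K$ is attainable for $W$ if there is a constant $C'$ with the following property. For every $X$, $m$ and $A$, some learner $B$ using at most $C'm$ examples $(x,o)$ satisfies $\mathbb ER(B)\le K\,\mathbb ER(A)+C'2^{-m}$ for all $\rho$. Let $K(W)$ be the infimum of the attainable numbers, with $\inf\emptyset=\infty$.*

**Theorem 5.** *We have $K(W)<\infty$ if and only if $W$ is complementary. We have $K(W)=1$ if and only if $W$ is complementary and its rows are linearly independent.*

*Proof.* Uniformly random labels show that $K(W)\ge1$ for every $W$.

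Suppose that $W$ is complementary, and put $\tilde y^{(k)}=I_{\{W_{ko}>0\}}$. Assumption 1 holds with $b=1$, $\mu=0$ and

$$a=\min_{j\ne k}\sum_{o:\,W_{ko}=0}W_{jo}>0 .$$

Theorem 3 gives $K(W)\le1/a$.

If the rows are also independent, choose a matrix $T$ with $(WT)_{jk}=I_{\{j\ne k\}}$, and put $V=2\max|T_{ok}|$. In Lemma 1 take $l_t(h)=T_{o_t,h(x_t)}/V$ and $c_t=T_{o_t,y_t}/V$. Then $\mathcal L=R/V$ and $|\xi_t(h)|\le I_{\{h(x_t)\ne y_t\}}$, so the hypotheses of the lemma hold. Since $\tilde R\le R$, inequality (8) becomes

$$(1-\eta V)\,\mathbb ER(\hat h)\le\Big(1+\frac{2VJ}{\eta N}\Big)\mathbb ER(h_A)+\frac{VJ}{\eta N}2^{-m}.$$

Take $\eta$ small and then $N/J$ large, both independently of $m$. Use (6), and bound the sample size as in Theorem 3. This proves $K(W)=1$.

Suppose next that $W$ is not complementary. Then two distinct rows satisfy $\mathrm{KL}(W_j\|W_k)<\infty$. Assume that $K$ is attainable. Take $d$ equally likely inputs, of which one unknown input has class $j$ and the others have class $k$. Let $A$ predict $j$ only where it has seen that label, and $k$ elsewhere. With $m=\lceil d\log(8K)\rceil$, its expected error is at most $1/(8Kd)$.

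For large $d$ it follows that $\mathbb ER(B)\le1/(4d)$. Since $R(B)$ is a multiple of $1/d$, the learner $B$ identifies the exceptional input with probability at least $3/4$. Apply (9) with $P_0$ corresponding to class $k$ everywhere:

$$\tfrac16\log d\le\frac{C'm}d\,\mathrm{KL}(W_j\|W_k).$$

The right-hand side stays bounded as $d\to\infty$, which is a contradiction.

Finally, suppose that $vW=0$ for a nonzero row vector $v$. Its entries sum to zero. On a single input, consider the two label distributions $(1/n\pm tv_k)_{k\in[n]}$ for a small $t>0$. They produce the same observations, so every $B$ has average error $1-1/n$ over the two. Both Bayes errors are strictly smaller than $1-1/n$, and the most frequent ordinary label attains them as $m\to\infty$. Hence $K(W)>1$. □

## §5 Comparisons and discussions

The closest general reduction known to us is that of Hopkins et al. (2024) [5]. It runs a realizable learner on all admissible labelings of an unlabeled sample, and selects among the outputs. For binary labels and arbitrary distribution families, it obtains additive error $\varepsilon$ from $O(m/\varepsilon^2)$ labels.

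In the present setting, the same idea gives a uniform committee of $n^m$ classifiers. For $a=b$ and $\mu=0$, Lemma 1 then needs order $m\log n/(a\varepsilon)$ examples to match an error $\varepsilon$ within a constant factor. Theorem 3 removes the factor $1/\varepsilon$ entirely.

Liu and Dietterich (2014) [12] treated empirical risk minimization for realizable classes of finite Natarajan dimension. Their sample bound contains a factor $\log(1/\varepsilon)$. Van Rooyen and Williamson (2015) [18] showed that certain upper and lower bounds of order $m^{-1/2}$ survive an invertible corruption. Nie et al. (2024) [14] considered excess error for kernel ridge regression under capacity and regularity conditions. Theorem 3 compares the actual errors of two learners on each distribution, so any bound on $\mathbb ER(A)$ can be inserted into it.

For example, Pabbaraju (2026) [15] showed that realizable classes of Daniely–Shalev-Shwartz dimension $d\ge1$ can be learned with expected error $O(d/m)$. Theorem 3 turns this into $O(nd\log n/(sM))$ from $M$ examples with $s$ uniform complementary labels each.

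When $\mu=0$, exponential convergence to zero is also preserved. Uniform complementary labels can in turn be generated from ordinary ones. The classification of realizable universal rates into exponential, linear and arbitrarily slow, due to Bousquet et al. (2021) [2] and Kalavasis et al. (2022) [8], therefore holds unchanged for them.

Several ingredients have precedents:

- Replacing one observation at a time is the usual way to compare product channels, as in Körner and Marton (1977) [9] and Polyanskiy and Wu (2017) [16]. Those comparisons concern mutual information, and bounding entropy by an error probability $\varepsilon$ introduces a factor $\log(1/\varepsilon)$.
- Splitting a refuted expert over the possible labels appears in the bandit algorithms of Auer and Long (1999) [1] and Daniely and Helbertal (2013) [3].
- Treating correctly and incorrectly classified examples separately goes back to Schapire (1990) [17].
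- Sparse targets, as in the proof of Theorem 5, are a classical source of logarithmic losses under label noise; see Massart and Nédélec (2006) [13].

To our knowledge, the update in Definition 1 and the cancellation in Theorem 1 are new.

Two limitations should be kept in mind. First, the multiplicative comparison concerns the total misclassification error. When the Bayes error is positive, it does not assert that the rate of the excess error is preserved.

Second, the construction may call $A$ exponentially many times, and a general polynomial-time version is unlikely. Let the label be uniform on $\{1,2\}$ or on $\{3,4\}$ according to an unknown parity of $x$. Gaussian elimination learns the Bayes classifier from ordinary labels. A single uniform complementary label, however, is equivalent to the parity observed with noise rate $1/3$. An efficient conversion would thus learn parities with noise.

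## §6 Conclusions

Under Assumption 1, every ordinary-label learner can be transferred to complementary labels with a sample overhead that does not depend on the learner or on its error level. For one uniform complementary label, matching the error within a factor $1+\delta$, up to an exponentially small term, costs a factor $\Theta(\delta^{-2}n\log n)$ in the worst case, in the range of Theorem 4. Unknown instance-dependent annotators add a factor $b/a$, and their mistakes add a term of order $\mu/a$. Among known finite label channels, the ability to rule out each wrong class is necessary and sufficient for a constant-factor transfer with constant overhead.
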